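# Optimal portfolios under many stress scenarios: The complexity of an unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst-case portfolio problem of Korn and Müller, each of $n$ given stresses can occur once, at an unknown time and in an unknown order. The natural recursion for its solution runs through all $2^n$ sets of remaining stresses. We ask whether there is a shortcut, for power or logarithmic utility and constant market coefficients. For linearly dependent stresses there is one: the order "largest first" is worst at every horizon, and $n$ differential equations suffice. Our main result concerns markets in which the number of stocks is part of the input. For every fixed $\varepsilon\in(0,1/2)$, it is PSPACE-complete to distinguish whether the investor can secure at least the fraction $1-\varepsilon$ or at most the fraction $\varepsilon$ of the stress-free gain, measured by the logarithmic certainty equivalent. This holds even if no stress lowers any price by more than the fraction $\varepsilon$. Moreover, unless PSPACE $=\Sigma_2^p$, there are lists of stresses for which 99% of the gain can be secured, but no deterministic trading rule of polynomial size secures 1%. Finally, with $d$ stocks and bounded stress-free gain, a constant portfolio loses at most $O(d)$ times as much as the optimal strategy, while approximating the optimal loss within a factor $d^{1-\varepsilon}$ is NP-hard.

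**Keywords** Optimal portfolios · Stress scenarios · Worst-case order · PSPACE-completeness · Interactive proofs

**JEL classification** C61 · C63 · G11 · G32

## 1 Introduction

A supervisor who wants a more thorough stress test can lengthen the list of scenarios. A bank or insurer that builds the test into its investment decision must then be prepared for any of them at any time. After each stress, it must still be prepared for all the others. In this article we ask whether a long list can be processed at all.

The worst-case approach of Korn and Wilmott [11] places no probabilities on crashes. Korn and Steffensen [10] treat $n$ crashes of one type by a system of equations indexed by the number of crashes left. Seifried [17] develops a martingale method, Korn and Leoff [8] solve the multi-asset problem with one crash, and Desmettre et al. [5] allow stochastic coefficients. Our starting point is the work of Korn and Müller [9], where the stresses differ and their order is unknown. They solve the case $n=2$ and indicate in their Remark 7 that the recursion extends to all $n$.

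This extension has one equation for each *set* of remaining stresses, so 100 stresses lead to more than $10^{30}$ equations. One might hope to avoid them by ranking the stresses, or by accepting a rough answer. In a one-stock example in [9, Sect. 7], the larger stress is indeed the one to expect first. In their two-stock examples, however, the critical order can change over time. To our knowledge, neither a general ordering theorem nor a complexity lower bound was known for this model.

Such bounds are known for problems whose input describes a combinatorial structure. Examples are games against nature [3, 16], stochastic packing [4] and multi-stage robust combinatorial optimization [7]. In contrast, Mannor, Mebel and Xu [15] show that adaptive control against a budget of interchangeable adverse events is tractable, since one only has to count them.

The obstacle to a hardness proof in our setting is that the model has no logical rules to exploit. The input consists of drifts, volatilities and price drops. All stresses are available from the start, and nothing obliges the market to use them in a prescribed sequence. Our results are

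- an ordering theorem for any number of linearly dependent stresses (Theorem 1),
- the PSPACE-completeness of telling almost harmless lists of stresses from lists that remove almost the entire gain, when the number of stocks is unrestricted (Theorem 3),
- the non-existence of short deterministic trading rules, unless PSPACE $=\Sigma_2^p$ (Corollary 1),
- nearly matching bounds $O(d)$ and $d^{1-\varepsilon}$ for approximating the loss caused by the stresses, when the stress-free gain is bounded (Theorems 2 and 4).

The key tool is a variant of the interactive proof of Shamir and Shen [18, 19]. It remains sound when the prover chooses almost all the challenges himself.

Section 2 fixes the model, and Sect. 3 gives a primal and a dual description of its value. Tractable cases follow in Sect. 4. In Sect. 5 we encode linear requirements by stresses. The main theorem is proved in Sect. 6, and further lower bounds are derived in Sect. 7.

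## 2 Worst-case portfolio optimization with $n$ stresses

**Market and stresses.** We work on $[0,T]$, with a filtration that satisfies the usual conditions and carries a $d$-dimensional Brownian motion $W$. The interest rate $r$, the vector $\mu$ of excess returns and the invertible volatility matrix $\sigma$ of the $d$ stocks are constant.

We are given stresses $z_1,\dots,z_n\in[0,1)^d$, where repetitions are allowed. When stress $j$ occurs, each stock loses the fraction given by its entry of $z_j$. A *scenario* is a family of stopping times $\xi_1,\dots,\xi_n$ with values in $[0,T]\cup\{\infty\}$ whose finite values are distinct. The set of remaining stresses is $S(t)=\{j:\xi_j\ge t\}$.

**Definition 1** A *strategy* $\pi$ is a family of bounded predictable càdlàg processes $\pi_S$, $S\subseteq[n]=\{1,\dots,n\}$, with values in $\mathbb R^d$ and with $\pi_S^Tz_j<1$ for $j\in S$. The fractions of wealth held in the stocks at time $t$ are $\pi(t)=\pi_{S(t)}(t)$.

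This is the class of [9, Definition 2] with boundedness added. Boundedness secures the martingale property used below.

**The gain.** Let $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, and $U=\log$ if $\gamma=1$. Put
$$\psi(\pi)=\pi^T\mu-\tfrac\gamma2|\sigma^T\pi|^2,\qquad \pi^*=\tfrac1\gamma(\sigma\sigma^T)^{-1}\mu,\qquad\psi^*=\psi(\pi^*),\qquad\kappa=\psi^*T.$$
As in [9], every stress is assumed to hurt the Merton portfolio:
$$(\pi^*)^Tz_j>0\quad\text{for all }j.\tag{1}$$
For initial wealth $x$ and terminal wealth $X^\pi(T)$, define the *guaranteed gain* $g(\pi)$ and the *optimal gain* $G$ by
$$\inf_\xi\mathbb E\,U(X^\pi(T))=U\big(xe^{rT+g(\pi)}\big),\qquad G=\sup_\pi g(\pi).$$
The money market account has gain $0$, and the stress-free Merton gain is $\kappa$. We call $\kappa-G$ the *loss*.

Let
$$\Gamma_t=\int_0^t\psi(\pi(s))\,ds+\sum_{\xi_j\le t}\log\big(1-\pi(\xi_j)^Tz_j\big).\tag{2}$$
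For $\gamma\ne1$, Itô's formula gives $U(X^\pi(T))=U(xe^{rT+\Gamma_T})Y$, where $Y$ is the terminal value of a positive martingale with mean one (compare [17] and [9, Proposition 1]). For $\gamma=1$, the factor $Y$ is replaced by an additive term with mean zero. Hence an almost sure bound $\Gamma_T\ge g$ implies $\mathbb E\,U(X^\pi(T))\ge U(xe^{rT+g})$, and likewise with both inequalities reversed.

## 3 The value recursion and randomized scenarios

**The recursion.** We first make the extension announced in [9, Remark 7] precise. For $c\in\mathbb R^S$ let
$$F_S(c)=\max\{\psi(\pi):\pi^Tz_j\le c_j\text{ for all }j\in S\}.$$
By (1), the constraints are strictly feasible. Thus $F_S$ is finite, concave and nondecreasing, and its unique maximizer is continuous in $c$. In terms of the time to maturity $s$, consider
$$G_S'(s)=F_S(c_S(s)),\qquad c_{S,j}(s)=1-e^{G_S(s)-G_{S\setminus j}(s)},\qquad G_S(0)=0,\tag{3}$$
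where $G_\emptyset(s)=\psi^*s$.

We repeatedly use the following barrier argument. If a $C^1$ function $f$ satisfies $f(0)\ge0$, and $f'\ge0$ wherever $f<0$, then $f\ge0$.

**Lemma 1** (Monotonicity) *System (3) has a unique global solution. It satisfies $0\le G_S'\le\psi^*$, and $G_S\le G_{S\setminus j}$ for $j\in S$.*

*Proof* We use induction on $|S|$. The right-hand side is locally Lipschitz and at most $\psi^*$. Where $G_S<0$, the portfolio $\pi=0$ is feasible, so $G_S'\ge0$. Hence $G_S\ge0$ and the solution is global.

Next let $f(s)=G_S(s+h)-G_S(s)$ with $h>0$. Where $f<0$, we have $c_S(s+h)\ge c_S(s)$, because the $G_{S\setminus j}$ are nondecreasing. Thus $f'\ge0$ there, and $G_S$ is nondecreasing.

Finally let $f=G_{S\setminus j}-G_S$. Where $f<0$, the induction hypothesis $G_{S\setminus i}\le G_{S\setminus\{i,j\}}$ gives $c_{S,i}\le c_{S\setminus j,i}$ for all $i\in S\setminus j$. Again $f'\ge0$. □

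**Proposition 1** (Solution of the $n$-stress problem) *We have $G=G_{[n]}(T)$. It is optimal to hold the maximizer in $F_S(c_S(T-t))$ at time $t$ when the set $S$ remains.*

*Proof* The process $\Gamma_t+G_{S(t+)}(T-t)$ starts from $G_{[n]}(T)$, before any stress at time $0$, and ends at $\Gamma_T$. Between stresses its derivative is $\psi(\pi)-G_S'$. At stress $j$ it jumps by $\log\big((1-\pi^Tz_j)/(1-c_{S,j})\big)$. Under the stated strategy, the derivative vanishes and the jumps are nonnegative. So $G\ge G_{[n]}(T)$.

Now let $\pi$ be any strategy and let $h>0$. When $S$ remains, the market waits until the infimum of the times $t$ at which $\pi_S(t)^Tz_j>c_{S,j}(T-t)$ for some $j\in S$. By right-continuity, the weak inequality then holds for some $j$, and the market triggers the first such stress. It pauses for the time $h$ and repeats the procedure.

All jumps are now nonpositive. The derivative is nonpositive outside the pauses and at most $\psi^*$ during them. Hence $g(\pi)\le G_{[n]}(T)+nh\psi^*$. Let $h\downarrow0$. □

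**Randomized scenarios.** We now let the market choose intensities, as in Krylov's randomized stopping [13].

**Definition 2** A *randomized scenario* is a scenario on some filtered probability space in which each $\xi_j$ has a bounded predictable intensity $\nu_j(t)$ that vanishes after $\xi_j$.

Expected numbers of occurrences then equal expected integrals of the corresponding intensities. In particular, $\mathbb E\int_0^T\nu_j\,dt\le1$. For $\nu\in\mathbb R^n_+$ put
$$H(\nu)=\max_\pi\Big(\psi(\pi)-\sum_j\nu_j\pi^Tz_j\Big)=\frac1{2\gamma}\Big|\sigma^{-1}\Big(\mu-\sum_j\nu_jz_j\Big)\Big|^2.\tag{4}$$

**Proposition 2** (Dual formula) *We have*
$$e^{-G}=\max\ \mathbb E\exp\Big(-\int_0^TH(\nu(t))\,dt\Big),\tag{5}$$
*where the maximum runs over all randomized scenarios. There is a maximizer with $H(\nu(t))\le\psi^*$ for all $t$.*

*Proof* Lagrange duality gives $F_S(c)=\min_{\nu\in\mathbb R_+^S}\big(H(\nu)+\nu^Tc\big)$. The bounded process
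$$\exp\Big(-G_{S(t+)}(T-t)-\int_0^tH(\nu(s))\,ds\Big)$$
has drift equal to its own value times $G_S'-\nu^Tc_S-H(\nu)\le0$. It is thus a supermartingale, which proves "$\ge$" in (5).

Equality holds for the Markov chain that uses, in state $S$ at time $t$, the minimizer of least norm for $c=c_S(T-t)$. Since $c_S\ge0$, this minimizer satisfies $H(\nu)\le G_S'\le\psi^*$. By (1), it is therefore bounded. □

Formula (5) says that the market tries to offset the excess returns by expected stress losses. It can do so only while suitable stresses remain.

## 4 Tractable cases

**Known order.** Suppose it is announced that the stresses can only occur in the order $1,\dots,n$, so that the investor only has to guard against the next one. Then (3) is needed only for the sets $S=\{j,\dots,n\}$, each with the single constraint for $j$. The proofs of $0\le G_S'\le\psi^*$ and of Proposition 1 are unchanged.

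**Proposition 3** (Computing the gain) *Fix $\varepsilon>0$ and an upper bound on $\kappa$. For rational data, $G$ can be computed in polynomial space with error at most $\varepsilon\kappa$. Polynomial time suffices if the order is announced, or if the number of distinct stress vectors is bounded.*

*Proof* Let $M=\lceil2n/\varepsilon\rceil$ and $h=T/M$. Put $g_S^0=0$ and
$$g_S^l=\max_\pi\min\Big\{g_S^{l-1}+h\psi(\pi),\ \min_{j\in S}\big(g_{S\setminus j}^l+\log(1-\pi^Tz_j)\big)\Big\},\tag{6}$$
where the logarithm of a nonpositive number is $-\infty$. We show by induction on $l+|S|$ that $|g_S^l-G_S(lh)|\le|S|h\psi^*$.

Let $I=[(l-1)h,lh]$. If $\pi$ satisfies the constraints $c_S(s)$ for all $s\in I$, then $h\psi(\pi)\le\int_IG_S'$. If it violates constraint $j$ somewhere in $I$, then Lemma 1 gives
$$\log(1-\pi^Tz_j)\le G_S(lh)-G_{S\setminus j}(lh)+h\psi^*.$$
In both cases the upper bound follows.

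For the lower bound, choose $s\in I$ with $hG_S'(s)=\int_IG_S'$, and take the maximizer $\pi$ in $F_S(c_S(s))$. For all $j\in S$ it satisfies $\log(1-\pi^Tz_j)\ge G_S(lh)-G_{S\setminus j}(lh)-h\psi^*$. This proves the claim, so $g^M_{[n]}$ is within $\varepsilon\kappa/2$ of $G$.

We have $g_S^l\ge g$ if and only if
$$g_S^{l-1}+hF_S\big((1-e^{g-g^l_{S\setminus j}})_{j\in S}\big)\ge g.$$
Convex quadratic programs are solvable in polynomial time [12]. Bisection therefore evaluates one step of (6) to polynomially many digits in polynomial time. Here, rounding the exponentials amounts to perturbing the inputs of the step.

Each step is 1-Lipschitz in the maximum norm, and the recursion has depth at most $n+M$. So the rounding errors only add up along a branch, and depth-first evaluation needs polynomial space. In the two special cases, only polynomially many different values $g_S^l$ occur. □

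**Linearly dependent stresses.** Let $z_j=\alpha_jz$ with $\alpha_1\ge\dots\ge\alpha_n>0$. This includes every one-stock problem. The function
$$\bar\psi(p)=\max\{\psi(\pi):\pi^Tz=p\}$$
is concave, and it increases up to its maximum at $p^*=(\pi^*)^Tz>0$. Put $p_\emptyset=p^*$, and for $i=\min S$ let
$$p_S'=(1/\alpha_i-p_S)\big(\bar\psi(p_{S\setminus i})-\bar\psi(p_S)\big),\qquad p_S(0)=0.\tag{7}$$
Comparison with constant functions shows inductively that $0\le p_S\le p^*$ and $p_S<1/\alpha_i$.

**Theorem 1** (Largest stress first) *For linearly dependent stresses and every $T$, the optimal gain is the same as when the order $1,\dots,n$ is announced. It equals $\int_0^T\bar\psi(p_{[n]}(s))\,ds$ and is determined by $n$ of the equations (7).*

*Proof* We prove by induction on $|S|$ that $G_S'=\bar\psi(p_S)$ and that
$$G_S\le G_{S\setminus j}+\log(1-\alpha_jp_S)\quad\text{for }j\in S,\quad\text{with equality for }j=i=\min S.$$
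Write $p=p_S$ and $\hat G=G_{S\setminus i}+\log(1-\alpha_ip)$. By (7), we have $\hat G'=\bar\psi(p)$.

Fix $j\in S\setminus i$. Put $b_i=\alpha_i/(1-\alpha_ip)$, $b_j=\alpha_j/(1-\alpha_jp)$ and $\theta=b_j/b_i\in(0,1]$. The function $f=G_{S\setminus j}+\log(1-\alpha_jp)-\hat G$ satisfies $f(0)=0$ and
$$f'=\bar\psi(p_{S\setminus j})-(1-\theta)\bar\psi(p)-\theta\bar\psi(p_{S\setminus i}).$$
Use the induction hypothesis as an equality for $S\setminus j$ and as an inequality for $S\setminus i$. The terms $G_{S\setminus\{i,j\}}$ cancel, and we obtain
$$f\ge\log\big(1-b_i(p_{S\setminus j}-p)\big)-\log\big(1-b_j(p_{S\setminus i}-p)\big).$$
Thus $f<0$ implies $p^*\ge p_{S\setminus j}>(1-\theta)p+\theta p_{S\setminus i}$. Monotonicity and concavity of $\bar\psi$ then give $f'\ge0$. Hence $f\ge0$.

So, with $\hat G$ in place of $G_S$, the exposure $p\le p^*$ satisfies all constraints in (3), and constraint $i$ is binding. Therefore $\hat G$ solves (3), both with all constraints and with constraint $i$ alone. Uniqueness gives $\hat G=G_S$. □

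**Constant portfolios.** For arbitrary stresses, a single convex quadratic program gives a rough answer. Let
$$Q=\min_\pi\Big(T\big(\psi^*-\psi(\pi)\big)+\sum_j(\pi^Tz_j)^+\Big).\tag{8}$$

**Theorem 2** (Approximation within $O(d)$) *We have*
$$\frac Q{4d}\le\kappa-G\le(1+\kappa)Q.$$
*The upper bound is achieved by a constant portfolio, namely by $0$ or by the minimizer in (8).*

*Proof* If $Q\ge1$, the portfolio $0$ gives the upper bound. If $Q<1$, the minimizer $\pi$ is admissible, and (2) gives
$$e^{g(\pi)-\kappa}\ge e^{-T(\psi^*-\psi(\pi))}\Big(1-\sum_j(\pi^Tz_j)^+\Big)\ge1-Q.$$
The better of $0$ and $\pi$ thus has a loss $\ell\in[0,\kappa]$ with $Q\ge1-e^{-\ell}\ge\ell/(1+\kappa)$.

For the lower bound we adapt the scaling argument for sparse stochastic packing from [1]. By the minimax theorem, $Q=T(\psi^*-H(\bar\nu))$ for some $\bar\nu\in[0,1/T]^n$. The polyhedron $\{\nu\ge0:\sum_j\nu_jz_j=\sum_j\bar\nu_jz_j\}$ is bounded by (1). Hence $\bar\nu=\sum_l\theta_l\nu^l$ is a convex combination of its vertices. Each vertex has at most $d$ nonzero entries and satisfies $H(\nu^l)=H(\bar\nu)$.

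Divide $[0,T/(2d)]$ into intervals of lengths $\theta_lT/(2d)$. On the $l$-th interval, use the intensities $\nu^l$ as long as the whole support of $\nu^l$ remains. At all other times use $0$, and note that $H(0)=\psi^*$.

Each stress occurs with probability at most $\bar\nu_jT/(2d)\le1/(2d)$. So at each time in $[0,T/(2d)]$, the required support remains with probability at least $1/2$. Jensen's inequality in (5) gives $G\le\mathbb E\int_0^TH\,dt\le\kappa-Q/(4d)$. □

## 5 From covering systems to stresses

From now on we take the horizon as the unit of time, so that $T=1$. We fix arbitrary rational numbers $\gamma,\mu_0,\sigma_0>0$.

**Definition 3** An *index market* has stocks $0,\dots,D$, all with excess return $\mu_0$. The noise term in the return of stock $0$ is $\sigma_0\,dW_0$. For stock $a\ge1$ it is $\sigma_0(dW_0+\chi\,dW_a)$, where $\chi\in(0,1]$ is rational.

In such a market the Merton portfolio is long in stock $0$ and holds no other stock. The Merton gain $\kappa=\mu_0^2/(2\gamma\sigma_0^2)$ does not depend on $D$ or $\chi$.

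**Definition 4** A *covering system* consists of a finite set $J$ of *items*, subsets $C_1,\dots,C_D\subseteq J$, *rounds* $1,\dots,N$, and rational *rates* $\rho_{ai}\in\{0\}\cup[\eta,\Lambda]$ for $a\in[D]$ and $i\in[N]$. Here $0<\eta\le1\le\Lambda$, and every round has a positive rate. For $\nu\in\mathbb R_+^J$ write $\nu(C)=\sum_{j\in C}\nu_j$ and
$$u_i(\nu)=\min_{a:\,\rho_{ai}>0}\nu(C_a)/\rho_{ai}.\tag{9}$$

Thus $u_i\ge1$ means that every set $C_a$ receives at least the intensity that round $i$ requires. Items occur like stresses, and Definition 2 applies to them.

**Lemma 2** (Embedding) *Let a covering system and a rational $\delta\in(0,1)$ with $2\mu_0\delta<1$ be given. In time polynomial in the input length, $\Lambda$ and $1/\delta$, one can construct an index market with $D+1$ stocks and a list of stresses. These satisfy (1), have all entries in $[0,2\mu_0\delta]$, and have the following properties.*

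*(a) If $\mathbb E\int_0^1\sum_iu_i\,dt\le A$ for every randomized scenario on $J$, then $e^{-G}\le e^{-\kappa}+2A+4\delta$.*

*(b) Suppose intensities in $[0,\Lambda]$ can be assigned, as a function of the set of remaining items, so that $\max_iu_i\ge1$ holds throughout $[0,1]$ with probability at least $1-p$. Then $e^{-G}\ge(1-p-\delta)e^{-\kappa\delta^2}$.*

*Proof* Put
$$R=\frac1\delta+(D+1)|J|\Lambda,\qquad K'=\lceil R/\delta\rceil,\qquad n=|J|+(N+D)K',$$
$$\zeta=\frac\delta n,\qquad L=\frac N{\eta\delta},\qquad\chi=\frac\zeta{L\Lambda}.$$
With the unit vectors $e_0,\dots,e_D$, we use the following vectors $\hat z$:

- for each item $j$, one copy of $\zeta e_0+L\sum_{a:\,j\in C_a}e_a$;
- for each round $i$, $K'$ copies of $\delta\big(e_0-L\sum_a\rho_{ai}e_a\big)$;
- for each $a\in[D]$, $K'$ copies of the *slack vector* $\zeta e_0-Le_a$.

The stresses are $z=(\mu_0/\sigma_0)\sigma\hat z$. The entry of $z$ for stock $0$ is $\mu_0\hat z_0$, and the entry for stock $a$ is $\mu_0(\hat z_0+\chi\hat z_a)$. Since $\chi|\hat z_a|\le\zeta\le\hat z_0\le\delta$, the entries lie in $[0,2\mu_0\delta]$ and (1) holds.

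Let $y_i/\delta$ be the total intensity of the copies for round $i$. Let $y_a'$ be that of the copies of slack vector $a$. As $\mu=(\mu_0/\sigma_0)\sigma e_0$, formula (4) becomes
$$H=\kappa(1-\beta)^2+\kappa L^2\sum_a\Big(\nu(C_a)-\sum_i\rho_{ai}y_i-y_a'\Big)^2,\tag{10}$$
where $\beta=\sum_iy_i+\zeta\big(\nu(J)+\sum_ay_a'\big)$.

(a) Take a maximizer in (5) with $H\le\kappa$. By (10), we have $\rho_{ai}y_i\le\nu(C_a)+1/L$, and so $y_i\le u_i+\delta/N$. Each of the $n$ intensities has expected integral at most one. Therefore $\mathbb E\int_0^1\beta\,dt\le A+2\delta$.

With $Z=\min\{1,2\int_0^1\beta\,dt\}$ we have $\int_0^1H\,dt\ge\kappa(1-Z)$. Convexity gives $e^{-\kappa(1-Z)}\le e^{-\kappa}+Z$. Taking expectations proves (a).

(b) Use the given intensities for the items. Whenever some $u_i\ge1$, take the first such $i$. Set $y_i=1$, all other round weights to $0$, and $y_a'=\nu(C_a)-\rho_{ai}\ge0$. Each of these intensities is placed on the first remaining copy of its vector. If no such $i$ exists, or no copy is left, use intensity $0$.

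The added intensities total at most $R$. By Markov's inequality, some vector runs out of copies with probability at most $R/K'\le\delta$. Hence, with probability at least $1-p-\delta$, the sum in (10) vanishes and $0\le\beta-1\le\zeta R\le\delta$ throughout $[0,1]$. Now apply (5). □

## 6 The all-or-nothing theorem

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula $\Phi$ is true [20]. We take $\Phi$ in prenex form, with variables $x_1,\dots,x_k$ and clauses of at most three literals.

The market will act as a prover who claims that $\Phi$ is true, and the random occurrence of items will supply the verifier's challenges. However, the market can skip a round and later pretend that any convenient challenge was drawn. One such round would defeat the usual protocol. We therefore keep all earlier claims and test each of them again in every round.

**Arithmetization.** We recall the polynomials of [18, 19], in the form used in [21]. Work over a prime field $\mathbb F_q$. Let $P_0$ be the product over all clauses of $1-\prod(1-\text{literal})$, where $\neg x_j$ is read as $1-x_j$.

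Process the quantifiers from the inside out. Before each quantifier, linearize in all $k$ variables. This gives $m=k(k+1)$ steps of the form
$$P_\ell(x)=R_\ell\big(x,P_{\ell-1}(x^{\ell,0}),P_{\ell-1}(x^{\ell,1})\big),\qquad\ell=1,\dots,m.\tag{11}$$
Here $x^{\ell,b}$ is $x$ with the variable $x_j$ of step $\ell$ set to $b$. The function $R_\ell(x,v,w)$ equals $(1-x_j)v+x_jw$ for a linearization, $vw$ for $\forall$, and $v+w-vw$ for $\exists$.

All total degrees are at most $\Delta=\max\{2k,\ 3\cdot\#\text{clauses}\}$. The last polynomial $P_m$ is the constant $1$ if $\Phi$ is true, and the constant $0$ otherwise.

**Transcripts.** Let $N\ge1$ and $q>4N\Delta$. For $i=0,\dots,N$, *message* $i$ contains one pair $(f_{i\ell},h_{i\ell})$ for each level $\ell=0,\dots,m$. The first entry is a polynomial curve $f_{i\ell}:\mathbb F_q\to\mathbb F_q^k$ of degree less than $2N$. The second is a univariate polynomial of degree at most $2N\Delta$. The pair is *correct* if $h_{i\ell}=P_\ell\circ f_{i\ell}$.

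Each message $i\ge1$ is preceded by a *challenge* $\omega_i\in\mathbb F_q$. A *transcript* $\tau_i$ lists all challenges and messages up to message $i$.

**Definition 5** A transcript is *valid* if each of its messages $i$ passes the following tests.

1. $h_{im}=1$ and $h_{i0}=P_0\circ f_{i0}$.
2. For every $i'<i$ and $\ell\ge1$, with $x=f_{i'\ell}(\omega_i)$, we have $f_{i,\ell-1}(2i'+b)=x^{\ell,b}$ for $b=0,1$, and
$$h_{i'\ell}(\omega_i)=R_\ell\big(x,\,h_{i,\ell-1}(2i'),\,h_{i,\ell-1}(2i'+1)\big).$$

Validity can be checked in time polynomial in the length of $\Phi$, $N$ and $q$. Merging claims along a curve is a standard device that goes back to [14]. A different kind of resilience, against corrupted communication, is studied in [2].

**Lemma 3** (Few useful challenges suffice)

*(a) If $\Phi$ is true, there is a rule for choosing each message from the preceding challenges that always produces a valid transcript.*

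*(b) If $\Phi$ is false, one can assign to each valid transcript $\tau$ a set $B(\tau)\subset\mathbb F_q$ with $|B(\tau)|\le q/2$, such that every valid transcript has at most $m-1$ indices $i$ with $\omega_i\notin B(\tau_{i-1})$.*

*Proof* (a) Choose each curve by interpolation through the at most $2N$ points prescribed in test 2, and make all pairs correct. The tests then follow from $P_m=1$ and (11).

(b) By test 1, all pairs of level $0$ are correct and all pairs of level $m$ are incorrect. Let $\lambda(\tau)\in\{1,\dots,m\}$ be the lowest level at which $\tau$ contains an incorrect pair. Fix such a pair $(f,h)$, and let $B(\tau)$ be the set of points where $h$ and $P_{\lambda(\tau)}\circ f$ agree. It has at most $2N\Delta\le q/2$ elements.

Extending a transcript cannot increase $\lambda$. Suppose that $\omega_i\notin B(\tau_{i-1})$, and let $\ell=\lambda(\tau_{i-1})$. If the pair of level $\ell-1$ in message $i$ were correct, test 2 and (11) would give $h(\omega_i)=P_\ell(f(\omega_i))$, which is false. Hence $\lambda(\tau_i)<\lambda(\tau_{i-1})$. This can happen at most $m-1$ times. □

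**The covering system.** Let $1/\delta\ge2$ be an integer. Put $\rho=(m+1)/\delta$ and $N=\rho/\delta$, and choose a prime $q$ with $4N\Delta<q\le8N\Delta$.

Encode the messages in binary. Encode $\omega_i$ by Boolean variables $v_{i,\omega}$, $\omega\in\mathbb F_q$, of which exactly one is true. Express these format conditions and the tests by circuits, and add one variable for each gate, as in the Cook–Levin theorem. In polynomial time this gives variable sets $V_0\subset\dots\subset V_N=V$ and nested sets of clauses with at most three literals. The satisfying assignments of the $i$-th clause set on $V_i$ correspond bijectively to the valid transcripts $\tau_i$, compatibly with restriction.

Put $\Lambda=N|V|/\delta$ and $K=|V|\Lambda/\delta$. Every item is labelled with a literal, and there are two kinds:

- $K$ *record items* for each literal over $V$;
- one *challenge item* $(i,\omega)$ with label $v_{i,\omega}$, for each $i\in[N]$ and $\omega\in\mathbb F_q$.

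As in the reduction from proof checking to cliques [6], we exclude incompatible pieces of a transcript. A *conflict* is a set of at most three items whose labels contain a variable and its negation, or the negations of all literals of a clause.

Let $\eta=\delta/|J|$. Round $i$ requires

- (R1) rate $\Lambda$ on the set $C_v$ of items labelled $v$ or $\neg v$, for each $v\in V_{i-1}$;
- (R2) rate $\rho/q$ on the singleton $\{(i,\omega)\}$, for each $\omega\in\mathbb F_q$;
- (R3) rate $\eta$ on each conflict.

All rates lie in $[\eta,\Lambda]$, and the system has polynomial size. Informally, (R1) makes the market reveal its transcript quickly, (R2) then draws a uniform challenge, and (R3) ends the game once the market has contradicted itself.

**Lemma 4** (True formulas) *If $\Phi$ is true, the hypothesis of Lemma 2(b) holds with $p=3\delta$.*

*Proof* Suppose the challenge items that have occurred are exactly $(1,\omega_1),\dots,(i-1,\omega_{i-1})$, with $i\le N$. Take the transcript $\tau_{i-1}$ from Lemma 3(a) and its assignment of $V_{i-1}$. Use the intensity

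- $\rho/q$ for each item $(i,\omega)$,
- $\Lambda$ for the first remaining record item of each true literal over $V_{i-1}$,
- $\eta$ for every other remaining item.

In all other states use $0$.

We exclude three events: an item of the third kind occurs, $N$ items of the first kind occur, or $K$ items of the second kind occur. By Markov's inequality, their probabilities on $[0,1]$ are at most $\eta|J|$, $\rho/N$ and $|V|\Lambda/K$. Each of these equals $\delta$.

Outside these events, (R1) and (R2) hold at all times for the current round $i$. The transcript $\tau_{i-1}$ extends to a valid $\tau_N$, and the labels of all items that have occurred are true under its assignment. Hence every conflict contains a remaining item. That item has intensity at least $\eta$, so (R3) holds as well. Thus $u_i\ge1$. □

**Lemma 5** (False formulas) *If $\Phi$ is false, the hypothesis of Lemma 2(a) holds with $A=3\delta$.*

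*Proof* Fix any randomized scenario on $J$. The following notions refer to the items that have occurred strictly before the current time, so they are predictable.

The history is *consistent* if no conflict has occurred in full. A variable $v$ is *recorded* if an item of $C_v$ has occurred. Round $i$ is *ready* if the history is consistent, all of $V_{i-1}$ is recorded, and no challenge item of round $i$ has occurred. In that case the recorded values encode a valid transcript $\tau_{i-1}$. We call an occurrence of $(i,\omega)$ *effective* if round $i$ is ready and $\omega\notin B(\tau_{i-1})$.

(i) *There are at most $m+1$ effective occurrences.* They belong to distinct rounds. Let $i^*$ be the largest of these rounds, and let $t$ be the time of the last effective occurrence.

The history before $t$ is consistent and records all of $V_{i^*-1}$. It therefore encodes a valid transcript $\tau_{i^*-1}$. By consistency, this transcript extends all transcripts that were read at effective occurrences.

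Consider an effective occurrence of $(i,\omega)$ before $t$ with $i<i^*$. It records $v_{i,\omega}$ as true, so $\tau_{i^*-1}$ has $\omega_i=\omega\notin B(\tau_{i-1})$. By Lemma 3(b), there are at most $m-1$ such occurrences. At most two further ones exist, namely the last one and the one of round $i^*$.

(ii) *Bounding $u_i$.* Let $\epsilon_i(t)$ be the total intensity of effective occurrences in round $i$. Suppose $u_i>0$. By (R3) the history is consistent, and by (R2) no challenge item of round $i$ has occurred.

If some $v\in V_{i-1}$ is unrecorded, then (R1) gives $u_i\le\nu(C_v)/\Lambda$. Otherwise round $i$ is ready. Then at least $q/2$ items $(i,\omega)$ would be effective, and each has intensity at least $\rho u_i/q$. So $\epsilon_i\ge\rho u_i/2$. In all cases,
$$u_i\le\frac1\Lambda\sum_{v\in V}\nu(C_v)\mathbf 1_{\{v\text{ unrecorded}\}}+\frac2\rho\,\epsilon_i.$$
Each variable becomes recorded at most once. Together with (i), this yields
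$$\mathbb E\int_0^1\sum_iu_i\,dt\le\frac{N|V|}\Lambda+\frac{2(m+1)}\rho=3\delta.\qquad\square$$

We can now state the main result.

**Theorem 3** (All or nothing) *Fix rational $\gamma,\mu_0,\sigma_0>0$ and $\varepsilon\in(0,1/2)$, and let $T=1$. The input is an index market with any number of stocks, together with rational stresses that satisfy (1) and have all entries in $[0,\varepsilon]$. It is promised that*
$$G\le\varepsilon\kappa\qquad\text{or}\qquad G\ge(1-\varepsilon)\kappa.$$
*Deciding which alternative holds is PSPACE-complete.*

*Proof* Proposition 3, with an error below $(1/2-\varepsilon)\kappa$, solves the problem in polynomial space.

For hardness, choose a constant $\delta$ with $1/\delta\in\mathbb N$ so small that
$$2\mu_0\delta\le\varepsilon,\qquad(1-4\delta)e^{-\kappa\delta^2}\ge e^{-\varepsilon\kappa},\qquad e^{-\kappa}+10\delta\le e^{-(1-\varepsilon)\kappa}.$$
Given $\Phi$, construct the covering system above and apply Lemma 2. This takes polynomial time.

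If $\Phi$ is true, Lemmas 2(b) and 4 give $e^{-G}\ge(1-4\delta)e^{-\kappa\delta^2}$, and hence $G\le\varepsilon\kappa$. If $\Phi$ is false, Lemmas 2(a) and 5 give $e^{-G}\le e^{-\kappa}+10\delta$, and hence $G\ge(1-\varepsilon)\kappa$. □

**Remark 1** (*Source of the difficulty*) All numbers in the reduction are quotients of polynomially bounded integers. The horizon, the risk aversion and the Merton gain are fixed. Once an order is announced, the gain in the same markets can be approximated in polynomial time by Proposition 3.

**Remark 2** (*Scope*) The hard markets contain many highly correlated stocks, and short sales are allowed, as in [9]. The theorem makes no claim about a particular supervisory list. Some restriction on $d$ does help: by Theorem 2, the number $Q$ decides the promise problem whenever $4d(1+\kappa)\varepsilon<1-\varepsilon$.

## 7 Trading rules and approximation

**Short rules.** An investor might accept a long computation if it is done once and produces a rule that is quick to apply. By Proposition 1, deterministic rules that depend only on time and on the remaining stresses are sufficient for optimality.

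**Definition 6** A *rule of size $M$* divides $[0,1]$ into at most $M$ equal intervals, closed on the left. A Boolean circuit with at most $M$ gates and output bits computes a rational portfolio $\pi_S$ from $S$ and the number of the current interval. The portfolio must satisfy $\pi_S^Tz_j<1$ for $j\in S$.

This covers every deterministic algorithm of polynomial running time with these inputs and polynomially many stored parameters, however the parameters were found. Recall that $\Sigma_2^p$ is the second level of the polynomial hierarchy. The equality PSPACE $=\Sigma_2^p$ would collapse that hierarchy.

**Corollary 1** (No short rule) *Assume PSPACE $\ne\Sigma_2^p$, and let $P$ be a polynomial. In the setting of Theorem 3, there are infinitely many inputs with $G\ge(1-\varepsilon)\kappa$ for which every rule $\pi$ of size at most $P(n)$ has $g(\pi)<\varepsilon\kappa$.*

*Proof* Suppose not, and apply the reduction with $\varepsilon/4$ in place of $\varepsilon$. Up to finitely many inputs, a false formula then admits a rule of size at most $P(n)$ with $g(\pi)\ge\varepsilon\kappa$. For a true formula, every rule has $g(\pi)\le\varepsilon\kappa/4$.

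For a rule, $g(\pi)$ is the infimum of $\Gamma_1$ over deterministic scenarios, by the observation following (2). The values of $|\psi|$ along the rule are at most exponential in a polynomial of the input length. We can therefore move the stress times to a grid described by polynomially many bits, keeping their order and their intervals, while changing $\Gamma_1$ by at most $\varepsilon\kappa/8$. On this grid, $\Gamma_1$ can be evaluated in polynomial time with error at most $\varepsilon\kappa/8$.

Thus $\Phi$ is false if and only if there *exists* a circuit such that *all* its outputs are admissible and *all* grid scenarios evaluate to at least $3\varepsilon\kappa/4$. This is a $\Sigma_2^p$ condition. Hence PSPACE $=\Sigma_2^p$, a contradiction. □

**Dependence on the number of stocks.** Finally, we show that the factor $O(d)$ in Theorem 2 is nearly optimal. We use Zuckerman's theorem [22] in its gap form. For every $\varepsilon'\in(0,1/2)$, it is NP-hard to distinguish graphs on $D$ vertices that have an independent set of size at least $D^{1-\varepsilon'}$ from graphs whose independent sets all have size at most $D^{\varepsilon'}$.

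**Theorem 4** (Approximation threshold) *Fix rational $\gamma,\mu_0,\sigma_0>0$ and $\varepsilon\in(0,1)$, and let $T=1$. For index markets with $d$ stocks, it is NP-hard to compute a number between $\kappa-G$ and $d^{1-\varepsilon}(\kappa-G)$.*

*Proof* Let $\varepsilon'=\varepsilon/3$, and fix a rational $\theta>0$ with $1-2\theta>e^{-\kappa/2}$. Take a graph on $D$ vertices, where $D$ is large. Its vertices serve both as items and as rounds, and $C_a=\{a\}$.

Round $i$ requires the rate $\rho=\lfloor\theta D^{1-\varepsilon'}\rfloor$ on $\{i\}$, and the rate $\eta=D^{-2}$ on each neighbour of $i$. Apply Lemma 2 with $\Lambda=\rho$ and $\delta=1/D$, so that $d=D+1$.

Suppose $I$ is an independent set with $|I|\ge D^{1-\varepsilon'}$. Give intensity $\rho$ to the first remaining vertex of $I$, and intensity $\eta$ to all remaining vertices outside $I$. Then $\max_iu_i\ge1$ until $I$ is exhausted or a vertex outside $I$ occurs. This has probability at most $\theta+1/D$. Lemma 2(b) gives $\kappa-G\ge\kappa/2$ for large $D$.

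Now suppose all independent sets have size at most $D^{\varepsilon'}$. We have $u_i\le\nu_i/\rho$, and $u_i=0$ once a neighbour of $i$ has occurred. The vertices that occur while all their neighbours remain form an independent set. So Lemma 2(a) applies with $A=D^{\varepsilon'}/\rho$, and
$$\kappa-G\le e^{\kappa}(2A+4/D)=O\big(D^{2\varepsilon'-1}\big).$$
For large $D$, the ratio between the two cases exceeds $d^{1-\varepsilon}$. □

## 8 Conclusion

We have asked whether the recursion over all sets of remaining stresses in the model of [9] can be avoided. It can if the order is announced. It also can if the stresses are linearly dependent, because the largest stress is then always the one to expect first.

With many stocks and an unknown order, the market can use its stresses to carry out an interactive proof. As a result, it is PSPACE-complete even to tell whether a list of stresses removes almost none or almost all of the Merton gain. Unless PSPACE $=\Sigma_2^p$, an investor may also be unable to find any short deterministic rule that secures a noticeable part of the attainable gain, because no such rule exists.

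For bounded Merton gain, a constant portfolio stays within a factor $O(d)$ of the optimal loss. Unless P $=$ NP, no polynomial-time estimate of that loss improves the exponent of $d$. We leave open whether the loss can be approximated arbitrarily well in polynomial time for a fixed number $d\ge2$ of stocks, and how the complexity changes when short sales are forbidden.
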